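# A COUNTING PROOF OF WASSERSTEIN STABILITY FOR MOLECULAR CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition cardinality and partition entropy measure how well $k$ randomly chosen genes separate the $m\ge 2$ cell types of a binary codebook. The main theorem of Fung, Carrière and Blumberg says that both statistics are Lipschitz in the Wasserstein distance. We prove the two bounds together by one count of mismatched rows, without transport duality or any extremal argument about partitions.

The count gives the constant $k$ for cardinality and a constant at most $k(1+1/\ln m)$ for entropy. Both constants are optimal when codebooks may have repeated columns. The logarithm in the entropy bound cannot be taken in base two, as it is in the appendix of the original paper, when $m\ge3$.

## 1. Introduction

A table recording which genes are expressed in which cell types is always measured with error. Any statistic used to compare such tables should therefore change little when a few entries are wrong or a few genes are missing.

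Fung, Carrière and Blumberg introduced two statistics with this requirement in mind, and applied them to neuron classes in *C. elegans* and to tumor mutations [Fung et al., 2024]. One samples $k$ genes, groups the cell types that agree on them, and records either the number of groups or the entropy of the grouping. The robustness of the resulting averages is Theorem 6 of that paper, its principal mathematical result.

The purpose of this note is to give a simpler proof of that theorem. Specifically, for codebooks with $m\ge2$ rows, we

1. prove both parts by a single elementary argument, for arbitrary probability measures on the columns and every $k\ge1$;
2. show that the resulting constants are optimal if repeated columns are allowed; and
3. settle the base of the logarithm, which the statement of Theorem 6 leaves unspecified. The bound is true with the natural logarithm. Its base-two version, Theorem 13 of that paper, is false for $m\ge3$.

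**Related work.** The only earlier proof of the theorem that we know is in [Fung et al., 2024, Appendix B.3]. It gives a separate Lipschitz lemma for each statistic, changing one column at a time. It then applies Kantorovich–Rubinstein duality and a bound on the Wasserstein distance between product measures. The entropy lemma relies on an unproved description of the most damaging change to a partition.

The ingredients of our argument are standard. Writing a statistic as a sum over the counts of a histogram, and bounding the effect of one changed sample by increments of the summand, is common in entropy estimation [Antos and Kontoyiannis, 2001, Jiao et al., 2017, Acharya et al., 2018]. Fung et al. also use such sums, for their null model, and the increment of $t\log t$ occurs in their entropy lemma. Sampling independent pairs from a coupling is a familiar device; see, for example, [Ghorbani et al., 2020, Theorem 2.8]. Couplings have also been combined with Fano's inequality to bound entropy differences [Zhang, 2007, Sason, 2013]. Our simplification is to express both statistics through *nondecreasing* summands and compare all blocks at once. None of the cited results is used in our proofs.

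## 2. Counting mismatched rows controls both statistics

### 2.1. The two statistics

Fix a set $N$ of $m\ge2$ cell types and an integer $k\ge1$. For a binary $(N\times k)$-matrix $A$ and a word $v\in\{0,1\}^k$, define the *block*

$$A_v=\{i\in N:\text{row } i \text{ of } A \text{ equals } v\}.$$

The nonempty blocks partition $N$. Write $n(A)$ for their number and

$$H(A)=-\sum_v\frac{|A_v|}{m}\log_2\frac{|A_v|}{m}$$

for the entropy of this partition, with $0\log0=0$.

**Definition 1** ([Fung et al., 2024]). Let $\mu$ be a probability measure on $\{0,1\}^N$, and let $A$ have $k$ independent columns of law $\mu$. The *partition cardinality* and *partition entropy* of $\mu$ are

$$\mathfrak z(\mu,k)=\frac{\mathbb E\,n(A)}{m},\qquad \mathfrak h(\mu,k)=\frac{\mathbb E\,H(A)}{\log_2m}.$$

A *codebook* is a binary $(N\times G)$-matrix $E$, where $G$ is a finite nonempty set of genes. We identify $E$ with the law of a uniformly chosen column. Thus $\mathfrak z(E,k)$ and $\mathfrak h(E,k)$ are averages over $k$ genes drawn with replacement.

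### 2.2. The stability theorem

For $x,y\in\{0,1\}^N$, let $\Delta(x,y)$ be the fraction of coordinates at which they differ. The Wasserstein distance is

$$W_1(\mu,\nu)=\inf_\gamma\ \mathbb E_{(x,y)\sim\gamma}\,\Delta(x,y),$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$, that is, the joint laws with these marginals. Put

$$c_m=m-(m-1)\log_m(m-1).$$

**Theorem 2.** *Let $m\ge2$ and $k\ge1$. For all probability measures $\mu,\nu$ on $\{0,1\}^N$, and in particular for any two codebooks with row set $N$,*

$$\text{(a)}\quad|\mathfrak z(\mu,k)-\mathfrak z(\nu,k)|\le k\,W_1(\mu,\nu),$$

$$\text{(b)}\quad|\mathfrak h(\mu,k)-\mathfrak h(\nu,k)|\le k\,c_m\,W_1(\mu,\nu)\le k\Big(1+\frac1{\ln m}\Big)W_1(\mu,\nu).$$

The assumption $m\ge2$ loses nothing: for $m=1$, $\mathfrak z$ is constant and $\mathfrak h$ is undefined.

The proof is in Appendix B.1. Its idea is that a sum of nondecreasing functions of block sizes can fall only when rows *leave* blocks, and each changed row leaves exactly one block. We never need to know where the row goes.

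## 3. The count gives the best constants

A single nonzero entry is enough to show that the argument loses nothing in the constants.

**Proposition 3.** *Let $m\ge2$ and $k\ge1$.*

*(a) The constants $k$ and $kc_m$ in Theorem 2 cannot be lowered, even if $\mu$ and $\nu$ are restricted to codebooks (with repeated columns allowed).*

*(b) We have $c_m\ge1+1/\log_2m$, with equality only for $m=2$.*

Hence Theorem 2 implies every bound of the form $C(m,k)\,W_1$ that holds for either statistic on all codebooks. This includes the base-two bound when $m=2$. For $m\ge3$, the base-two bound fails for every $k$. Appendix A gives a counterexample with $k=1$ and no repeated columns.

## 4. Discussion

The proof removes several steps from the original one. The two Lipschitz lemmas become one inequality between the sizes of two sets. All columns change together, so there is no reduction to a single column. Since the destinations of the changed rows are ignored, no extremal partition has to be identified. Finally, averaging over a coupling uses only the definition of $W_1$, so neither duality nor a Wasserstein distance on the product space is needed.

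One could also approach part (b) through the entropy estimates cited in the introduction. The usual one-sample bound $2(\log m)/m$, applied row by row, gives the constant $2k$, which is too large for $m\ge3$. The bound from Fano's inequality is nonlinear in the fraction of changed rows and depends on the number of possible words, so it requires a further estimate. Either route leaves part (a) to be proved separately. The only analytic facts used here are the convexity of $t\log t$ and its derivative.

## References

J. Acharya, G. Kamath, Z. Sun, and H. Zhang. INSPECTRE: Privately estimating the unseen. arXiv:1803.00008, 2018.

A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19(3–4):163–193, 2001.

J. H. Fung, M. Carrière, and A. J. Blumberg. Statistical estimation of sparsity and efficiency for molecular codes. Preprint, hal-04706760v1, 2024.

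A. Ghorbani, M. P. Kim, and J. Zou. A distributional framework for data valuation. arXiv:2002.12334, 2020.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 63(10):6774–6798, 2017.

I. Sason. Entropy bounds for discrete random variables via maximal coupling. *IEEE Transactions on Information Theory*, 59(11):7118–7131, 2013.

Z. Zhang. Estimating mutual information via Kolmogorov distance. *IEEE Transactions on Information Theory*, 53(9):3280–3282, 2007.

## Appendix A. The base-two bound fails for three cell types

Take $m=3$ and $k=1$. Let $E$ have the single column $(0,0,0)$ and $E'$ the single column $(1,0,0)$. Then $W_1(E,E')=1/3$, and

$$\mathfrak h(E',1)-\mathfrak h(E,1)=1-\tfrac23\log_32=0.579\ldots\ >\ 0.543\ldots=\tfrac13\Big(1+\frac1{\log_23}\Big).$$

The discrepancy comes from the proof of [Fung et al., 2024, Lemma 12], which uses $p\log_2p-(p-1)\log_2(p-1)\le1+\log_2p$. This fails for $p\ge3$, and becomes true when the term $1$ on the right is replaced by $\log_2e$.

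## Appendix B. Proofs

### B.1. Proof of Theorem 2

Since $\sum_v|A_v|=m$, both $\mathfrak z(\mu,k)$ and $1-\mathfrak h(\mu,k)$ have the form

$$\frac1m\,\mathbb E\sum_v\varphi(|A_v|),\qquad\text{with }\ \varphi(t)=\min(t,1)\ \text{ and }\ \varphi(t)=t\log_mt\ \text{ respectively.}$$

The increments $\varphi(t)-\varphi(t-1)$, for $t=1,\dots,m$, lie in $[0,L]$, where $L=1$ and $L=c_m$ respectively. Indeed, the second function is convex, so its increments rise from $\varphi(1)-\varphi(0)=0$ to $\varphi(m)-\varphi(m-1)=c_m\le\varphi'(m)=1+1/\ln m$. Therefore, in both cases, all $S,T\subseteq N$ satisfy

$$\varphi(|S|)-\varphi(|T|)\le\varphi(|S|)-\varphi(|S\cap T|)\le L\,|S\setminus T|.$$

Draw independent pairs $(x_1,y_1),\dots,(x_k,y_k)$ from any coupling $\gamma$ of $\mu$ and $\nu$. The matrices $A=(x_1,\dots,x_k)$ and $B=(y_1,\dots,y_k)$ then have the laws prescribed in Definition 1 for $\mu$ and $\nu$. We have

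$$\frac1m\sum_v\big(\varphi(|A_v|)-\varphi(|B_v|)\big)\ \le\ \frac Lm\sum_v|A_v\setminus B_v|\ \le\ L\sum_{j=1}^k\Delta(x_j,y_j),$$

because the middle sum counts the rows in which $A$ and $B$ differ, and each such row contains a differing entry. Take expectations and then the infimum over $\gamma$; the right side becomes $kL\,W_1(\mu,\nu)$. Exchanging $\mu$ and $\nu$ gives the absolute values. $\square$

### B.2. Proof of Proposition 3

*Proof of (a).* Let $E$ be the zero codebook with $q$ columns, and obtain $E'$ by changing one entry to $1$. The column law of $E$ is a point mass, so there is only one coupling, and $W_1(E,E')=1/(qm)$.

A sample of $k$ columns of $E'$ contains the changed column with probability $p_q=1-(1-1/q)^k$. In that event its blocks have sizes $m-1$ and $1$. Otherwise it has a single block, as does every sample from $E$. Hence

$$\mathfrak z(E',k)-\mathfrak z(E,k)=\frac{p_q}{m},\qquad \mathfrak h(E',k)-\mathfrak h(E,k)=p_q\Big(1-\frac{(m-1)\log_m(m-1)}{m}\Big)=\frac{p_q\,c_m}{m}.$$

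Dividing by $W_1(E,E')$ gives $qp_q$ and $qp_qc_m$. These tend to $k$ and $kc_m$ as $q\to\infty$. $\square$

*Proof of (b).* The two constants can be written as

$$c_m=1+\log_m\Big[\Big(1+\frac1{m-1}\Big)^{m-1}\Big],\qquad 1+\frac1{\log_2m}=1+\log_m2.$$

By the binomial theorem, the quantity in square brackets equals $2$ for $m=2$ and exceeds $2$ for $m\ge3$. $\square$
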